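# Local Cuts Leave an Integrality Gap of Almost 2 for Minimum Convex Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Convex Partition Problem (MCPP) asks for a subdivision of the convex hull of a planar point set into as few empty convex polygons as possible. Exact algorithms for it rely on a linear program with one variable per polygon, reinforced by cuts and branching. We study how much this reinforcement can achieve in the worst case.

Call an inequality or a branching decision *$k$-local* if, for some set of $k$ points, it involves only polygons with a vertex in that set. Degree constraints and branching on edges are 1-local. For every $\varepsilon\in(0,1/4)$ we find a constant $C$ such that, for all $k\ge2$ and $n\ge k^C$, some $n$ points in general position need at least $(1-\varepsilon)n$ polygons, while the relaxation with all valid $k$-local inequalities has value at most $(1/2+\varepsilon)n$. This is essentially the bound given by Euler's formula. Any better bound requires $2^{n/k^C}$ leaves in a search tree with $k$-local cuts and branching. A second construction has gap at least $3/2-\varepsilon$ for $k$ proportional to $n^{1/4}$.

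## 1. Introduction

The reach of an exact algorithm for a partitioning problem depends largely on its dual bounds. For the MCPP, Sapucaia, de Rezende and de Souza [1] obtained very good bounds from a set partition model whose variables are the empty convex polygons. By adding degree constraints and branching on edges, they solved random instances of up to 105 points. Their paper closes by proposing a search for facet-defining cuts.

It is natural to ask what such a search could guarantee. We give a negative answer for all cuts that, like the degree constraints, concern the polygons around a limited number of points.

### 1.1. Our Contribution

We grant the algorithm every valid $k$-local inequality, at every node of its search tree. The $k$ points may lie anywhere, and the coefficients and the number of variables involved are unrestricted. The algorithm may also branch on any property of the polygons incident to $k$ points.

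For $\varepsilon\in(0,1/4)$, $k\ge2$ and $n\ge k^C$, where $C=O(\varepsilon^{-3})$, Theorem 5.1 gives $n$ points in general position with three properties:

- every convex partition has at least $(1-\varepsilon)n$ polygons;
- the bound at the root is at most $(1/2+\varepsilon)n$;
- proving any larger bound takes at least $2^{n/k^C}$ leaves.

Thus, even for $k$ as large as $n^{1/C}$, these cuts together add almost nothing to the elementary bound $(n-1)/2$. For fixed $k$ and $\varepsilon$, the tree has $2^{\Omega(n)}$ leaves, which matches complete enumeration up to the constant in the exponent. This applies to the algorithm described in [1]. Theorem 5.3 gives a gap of $3/2-\varepsilon$ already for $k=\Omega_\varepsilon(n^{1/4})$.

These are worst-case results. They do not cover non-local cuts, such as clique inequalities on many points, or reductions that discard feasible partitions by dominance or cost.

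### 1.2. Literature Review

An edge-based integer program for the MCPP was given by Barboza et al. [2]. Polygon-based models appeared in [1] and in the work of Cambazard and Catusse [3]. The latter report gaps below 4% on the benchmark of [2], and small gains from clique and odd cycle cuts. We know of no published worst-case lower bound for the polygon model with cuts, or for its search trees.

In general position, interior points have degree at least three. The resulting Euler bound underlies the approximation algorithms of Knauer and Spillner [4]. Sakai and Urrutia [5] showed that $4n/3-2$ polygons always suffice. García-López and Nicolás [6] found sets that need $(1+\Omega(1))n$ polygons, and sets with a triangular hull that need $n+\Omega(\sqrt n)$. For inputs with collinear points, Grelier [7] related the MCPP to covering points with non-crossing segments. We use a similar relation in general position, with collinear clusters in place of collinear points.

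The approximation of polytopes by all their sparse valid inequalities was studied by Dey et al. [8, 9], and sparse branching by Basu et al. [10]. The closest geometric results concern the Euclidean TSP. Frieze and Pegden [11] and Pegden and Sevekari [12] proved gaps of $1+\Omega(1)$ and nearly exponential tree sizes on random points, the latter with comb inequalities of bounded size. Our instances are constructed rather than random, but they resist all local inequalities, and the gap does not shrink as $k$ grows.

Like [11, 12], we obtain large trees from many independent gadgets. We also borrow three standard devices: lexicographic products, second barycentric subdivisions, and the unavoidable edges of flat convex chains [13].

### 1.3. Organization of the text

Section 2 defines local cuts and local search trees. Section 3 builds systems of segments whose crossings are mild around any $k$ points but severe overall. Section 4 turns these systems into point sets, and Section 5 derives the lower bounds.

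### 1.4. Basic Notation

Throughout, $P$ is a set of $n$ points, no three collinear, whose convex hull $CH(P)$ is a triangle. An *edge* is a segment joining two points of $P$. We write $\mathcal S(P)$ for the set of convex polygons with vertices in $P$ and no point of $P$ in their interior, and $|p|$ for the number of vertices of a polygon $p$. The bounded faces of the arrangement of all edges form the set $\mathcal A(P)$. We put $[m]=\{1,\dots,m\}$.

A *convex partition* is a set $U\subseteq\mathcal S(P)$ of interior-disjoint polygons with union $CH(P)$. Its incidence vector is $\chi^U$, and the minimum of $|U|$ is $\mathrm{OPT}(P)$.

Two segments *cross* if they meet in exactly one point, interior to both. Every set of pairwise non-crossing edges extends to a triangulation of $P$. A triangulation has $2n-5$ triangles, and each edge missing from it is crossed by one of its edges.

## 2. Local Cuts for the Set Partition Model

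In this section, we describe the bounds and algorithms to which our results apply. The linear relaxation of the model in [1] is

$$
\min \sum_{p\in\mathcal S(P)}u_p\qquad\text{s.t.}\qquad \sum_{p\supseteq f}u_p=1\quad\forall f\in\mathcal A(P),\qquad u\ge0. \tag{1}
$$

For $S\subseteq P$, let $\mathcal S_S$ be the set of polygons with at least one vertex in $S$. A linear inequality is *$k$-local* if its support lies in $\mathcal S_S$ for some $S$ with $|S|\le k$.

The variable of an interior edge is half the sum of the variables of the polygons having it as a side. Hence every inequality in at most $k$ edge or polygon variables is $k$-local. The degree constraint at an interior point $q$ reads $\sum_{p\in\mathcal S_{\{q\}}}u_p\ge3$, and is 1-local.

For a set $\mathcal F$ of convex partitions, let $z_k(\mathcal F)$ be the value of (1) after adding all $k$-local inequalities valid for $\mathcal F$, with $z_k(\emptyset)=\infty$. When $\mathcal F$ consists of all convex partitions, we write $z_k(P)$.

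Summing angles in a solution of (1) gives $\sum_p(|p|-2)u_p=2n-5$. The degree constraints, with weight at least one at each corner of $CH(P)$, give $\sum_p|p|u_p\ge3n-6$. Therefore

$$z_k(P)\ge (n-1)/2. \tag{2}$$

A *$k$-local tree* is a finite rooted tree whose nodes carry sets of convex partitions. The root carries all of them. Each internal node chooses a set $S$ of at most $k$ points and distributes its partitions among its children, so that the child receiving $U$ depends only on $U\cap\mathcal S_S$. The tree *proves a bound above $z$* if $z_k(\mathcal F)>z$ for the set $\mathcal F$ at every leaf.

The algorithm described in [1] branches on edges and adds only degree constraints and fixings of edge variables. It closes a node when the rounded-up bound reaches the value of the incumbent. So, leaving aside a solver's general-purpose cuts and reductions, it builds a 1-local tree that proves a bound above $\mathrm{OPT}(P)-1$. This holds for any pricing algorithm, primal heuristic and choice of branching edges.

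## 3. Track Systems

In this section, we build the combinatorial core of our instances. Fix vertical lines $x=c_1,\dots,x=c_L$, with $c_1<\dots<c_L$, called *columns*. A *track* is a segment from the first column to the last, which we also regard as an affine function. A *track system* is a finite set of tracks, and its *sites* are the points where tracks meet columns.

A system is *$(k,D)$-colorable* if, for any $k$ or fewer points of the plane, the tracks containing at least one of them can be colored with $D$ colors so that tracks of the same color are disjoint. A non-vertical segment joining two sites *pierces* the sites in its relative interior. We want a $(k,D)$-colorable system in which a typical site lies on almost $D$ tracks, while non-crossing segments can pierce only few sites.

A set of pairs is a *chain* if it can be listed with both coordinates non-decreasing. A chain in $X\times Y$ has at most $|X|+|Y|$ elements. Segments between two fixed columns are pairwise non-crossing exactly when their pairs of endpoints form a chain.

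We often use the following consequence of compactness.

> $(\star)$ For every finite set of segments there is a $\delta>0$ such that any of these segments that pass within distance $\delta$ of one point have a point in common.

### 3.1. Two Columns

Given integers $k\ge1$ and $s\ge2$, put

$$d=2ks,\qquad D_0=d+2k,\qquad M=s^2d,\qquad M'=M+sd,$$

so that $d/D_0=M/M'=s/(s+1)$. Let

$$E=\{(a,b)\in[M]\times[M'] : 0\le b-a<sd,\ \ a+b\equiv0 \pmod s\}.$$

Each $a$ occurs in exactly $d$ pairs and each $b$ in at most $d$. Since $a+b$ strictly increases along a chain,

$$\text{a chain in }[M]\times[M']\text{ whose pairs satisfy }s\mid a+b\text{ has at most }2M'/s\text{ elements.} \tag{3}$$

**Lemma 3.1.** *There are integers $0<y_1<\dots<y_{M'}\le M'^6$ such that the $Md$ segments $e_{ab}$ from $(0,a)$ to $(1,y_b)$, for $(a,b)\in E$, form a $(k,D_0)$-colorable system.*

*Proof.* Choose the $y_b$ in increasing order so that no three points $(a,y_b)$, with $a\in[M]$, having distinct first and distinct second coordinates are collinear. Each step excludes fewer than $M'^5$ values, so we can keep $y_b\le M'^6$. The segments through a point $(\theta,y)$ with $0<\theta<1$ satisfy $(1-\theta)a+\theta y_b=y$. Hence there are at most two of them.

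Call the set of segments with a given endpoint a *star*. The segments through $k$ points are then covered by $2k$ stars. Order the segments by $e_{ab}\prec e_{a'b'}$ if $a<a'$ and $b<b'$, so that two are disjoint exactly when they are comparable. By Dilworth's theorem [14], a finite poset with no antichain of more than $D_0$ elements is a union of $D_0$ totally ordered sets. It remains to bound an antichain covered by $2k$ stars.

List it with $a$ non-decreasing and $b$ non-increasing. Then $b-a$ strictly decreases within $[0,sd)$. When two consecutive segments share an endpoint, it drops by at least $s$, and this can happen at most $d-1$ times. Cut the list between all other consecutive segments. The members of a star are consecutive and lie in one piece, so there are at most $2k$ pieces. The list thus has at most $d-1+2k<D_0$ members. ∎

### 3.2. Many Columns

A system is *labeled* if its tracks carry labels and tracks sharing a site have the same label. Sites inherit these labels. For $i<i'$, let $\mu_{ii'}$ be the largest size of a chain of pairs $(v,v')$, where $v$ and $v'$ are equally labeled sites in columns $i$ and $i'$.

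We first make $\mu_{ii'}$ small across one prescribed gap between columns. Put $G=2sM'^6$ and $N_0=(1+1/s)M'G^L$.

**Lemma 3.2.** *There are columns $c_1<\dots<c_L$ such that, for every $j\in[L-1]$, some labeled $(k,D_0)$-colorable system $\mathcal L_j$ has $MdG^L$ tracks, at most $N_0$ sites per column, and $\mu_{ii'}\le4N_0/s$ whenever $i\le j<i'$.*

*Proof.* Let $\delta<1/2$ satisfy $(\star)$ for the segments $e_{ab}$, and take $\lambda>(L+1)G/\delta$. Choose positive, algebraically independent numbers

$$c_1<\xi_1<c_2<\dots<\xi_{L-1}<c_L,$$

each at least $\lambda$ times the previous one.

Fix $j$ and let $\theta(x)=x/(x+\xi_j)$. Put $\gamma_i=\theta(c_i)$ for $i\le j$, and $\gamma_i=\theta(c_i)-1$ for $i>j$. The $\gamma_i$ are linearly independent over $\mathbb Q$, and $|\gamma_i|<1/\lambda$. Let $Z$ consist of the $G^L$ numbers $\sum_i r_i\gamma_i$ with $r_i\in\{0,\dots,G-1\}$. For $(a,b)\in E$ and $\zeta\in Z$, take the track

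$$\ell_{ab\zeta}(x)=a\xi_j+y_bx+\zeta(x+\xi_j),$$

with label $a\bmod s$. The map $(x,y)\mapsto(\theta(x),\,y/(x+\xi_j))$ is injective for $x>0$ and preserves vertical order. It sends this track into the vertical translate of $e_{ab}$ by $\zeta$, where $|\zeta|<\delta$. In particular, the tracks are distinct.

By $(\star)$, tracks with a common point come from segments $e_{ab}$ with a common point. Given $k$ points, color the corresponding segments by Lemma 3.1, and give $\ell_{ab\zeta}$ the color of $e_{ab}$. Tracks from disjoint segments are disjoint, and so are tracks that differ only in $\zeta$. This proves colorability.

After applying the map, the site of $\ell_{ab\zeta}$ in column $i$ has height $a+\zeta'$ if $i\le j$, and $y_b+\zeta'$ if $i>j$, where

$$\zeta'=\zeta+(y_b-a)\gamma_i .$$

As $|\zeta'|<1/2$, the site determines $a$ or $b$, respectively, and hence the label. As $|y_b-a|\le G/(2s)$, the number $\zeta'$ takes at most $(1+1/s)G^L=N_0/M'$ values. Each column therefore has at most $N_0$ sites.

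Finally, let $i\le j<i'$. A chain of equally labeled pairs projects to a chain of pairs $(a,b)$ with $s\mid a+b$. Each fiber is a chain of at most $2N_0/M'$ elements, so (3) gives $\mu_{ii'}\le4N_0/s$. ∎

To combine these systems, define $\mathcal L\oplus\mathcal L'=\{\ell+\eta\ell':\ell\in\mathcal L,\ \ell'\in\mathcal L'\}$ for a sufficiently small $\eta>0$. Each track is labeled by the pair of labels of $\ell$ and $\ell'$.

**Lemma 3.3.** *Under $\oplus$, the numbers of tracks multiply, as do the numbers of sites in each column, and $\mu_{ii'}(\mathcal L\oplus\mathcal L')\le\mu_{ii'}(\mathcal L)\,\mu_{ii'}(\mathcal L')$. If the factors are $(k,D)$- and $(k,D')$-colorable, then $\mathcal L\oplus\mathcal L'$ is $(k,DD')$-colorable.*

*Proof.* For small $\eta$, the tracks correspond to pairs of tracks. The sites of a column correspond to pairs of sites, in lexicographic order. A chain projects to a chain of $\mathcal L$, with fibers that are chains of $\mathcal L'$. This proves the first sentence.

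Now fix $k$ points. By $(\star)$, the first components of the tracks through one of them have a common point. So all the first components involved can be colored with $D$ colors. For each fixed $\ell$, the track $\ell+\eta\ell'$ contains $(x,y)$ exactly when $\ell'$ contains $(x,(y-\ell(x))/\eta)$. Hence the second components that occur with $\ell$ can be colored with $D'$ colors.

Use the pair of colors. Two tracks with the same pair have either disjoint first components, or equal first components and disjoint second components. In both cases they are disjoint. ∎

**Lemma 3.4.** *For $L\ge4$ and $k\ge2$ there are positive integers $\sigma,\nu,D\le k^{O(L^3)}$, with $\sigma/D\ge(1-1/L)\nu$, such that for every $t\ge1$ some $(k,D)$-colorable system on $L$ columns has these properties:*

1. *It consists of $t$ blocks of $\sigma$ tracks, and tracks in different blocks are disjoint.*
2. *It has between $(L-1)t\nu$ and $Lt\nu$ sites.*
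3. *Any set of pairwise non-crossing segments pierces at most $t\nu$ sites.*

*Proof.* Take $s=L^32^L$. Let $\mathcal L_0$ consist of $t$ horizontal tracks with the same label, which is a $(k,1)$-colorable system. Form $\mathcal L_0\oplus\mathcal L_1\oplus\dots\oplus\mathcal L_{L-1}$, from left to right, and put

$$\sigma=(MdG^L)^{L-1},\qquad \nu=N_0^{L-1},\qquad D=D_0^{L-1}.$$

Since $G\le k^{O(L)}$, these numbers are at most $k^{O(L^3)}$. Also,

$$\frac{\sigma}{D\nu}=\Big(\frac{s}{s+1}\Big)^{3(L-1)}\ge1-\frac1L.$$

Colorability follows from Lemma 3.3. A block consists of the tracks arising from one member of $\mathcal L_0$, which gives property 1. Each column has at most $t\nu$ sites. It also has at least $t\sigma/D$, because no site lies on more than $D$ tracks. This gives property 2. For $i<i'$, use Lemma 3.2 for the factor $\mathcal L_i$ and the trivial bound on chains for the others:

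$$\mu_{ii'}\le2t\,(2N_0)^{L-2}\,\frac{4N_0}{s}=\frac{2t\nu}{L^3}.$$

Now translate the tracks of each label vertically by a small generic amount, chosen separately for each label. The order of the sites is preserved and, by $(\star)$, so are colorability and disjointness. Collinearity of three sites in distinct columns is a linear equation in their heights, with three nonzero coefficients. Unless the three labels are equal, one of them occurs exactly once, and generic translations violate the equation.

A segment that pierces a site therefore has equally labeled endpoints. A non-crossing set contains at most $\binom L2\,2t\nu/L^3\le t\nu/L$ such segments, and each pierces fewer than $L$ sites. ∎

## 4. From Tracks to Point Sets

In this section, we turn an arbitrary $(k,D)$-colorable system $\mathcal L$ into an instance of the MCPP. Each site becomes a tiny convex chain. Auxiliary points then isolate the tracks from each other, except near their intersections.

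### 4.1. The Frame

**Lemma 4.1.** *Suppose that $\mathcal L$ has at most $A$ sites and intersection points in total, and let $n_K\ge64A$ be an integer. There is a triangulation $K$ of a triangle, with $n_K$ vertices and with all tracks in the interior of the triangle, such that:*

- **(F1)** *for each vertex of $K$, the tracks that meet the triangles at this vertex have a common point;*
- **(F2)** *no vertex of $K$ lies on a column, or on a line through two other points that are sites or vertices of $K$.*

*Proof.* Triangulate a large triangle, using its corners, the sites and the intersection points as vertices, so that each track is a union of sides of triangles. Call the result $K_0$. Let $K_1$ and $K_2$ be its first and second barycentric subdivisions. By Euler's formula, $K_2$ has at most $36A+25$ vertices.

A vertex $q$ of $K_2$ is the barycenter of a simplex $\tau$ of $K_1$. The vertices of $\tau$ are the barycenters of nested simplices of $K_0$. Let $\tau_0$ be the smallest of these simplices. Suppose that a track $\ell$ meets a triangle of $K_2$ at $q$, and recall that $\ell$ is a subcomplex of all three triangulations. Then $\ell$ contains a vertex of that triangle, and so contains a simplex $\tau'$ of $K_1$ with $\tau'\subseteq\tau$ or $\tau\subseteq\tau'$. It thus contains a vertex of $\tau$, and therefore $\tau_0$. This proves (F1) for $K_2$.

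Perturb the vertices slightly and generically. A closed triangle that missed a track still misses it, so (F1) persists. Finally, add generic vertices outside the perturbed complex, three of them enclosing everything, until there are $n_K$. Triangulate the new area. The new triangles meet no track, and (F2) holds by genericity. ∎

We call $K$ the *frame*. The *zone* $R_\ell$ of a track $\ell$ is the union of the closed triangles of $K$ that meet $\ell$. It contains a neighborhood of $\ell$.

### 4.2. Units and Integer Solutions

Choose a finite nonempty set $Y_i$ of *offsets* for each column. We replace every site by a *unit* in three steps.

1. Replace the site $(c_i,y)$ by the points $(c_i,y+hy')$, for $y'\in Y_i$. We call this the *straight position*.
2. Move each resulting point $(c_i,y)$ to $(c_i+\kappa y^2,y)$.
3. Perturb these points into general position.

The numbers $h>0$ and $\kappa>0$ and the final perturbation are chosen in this order. Each is small enough for the finitely many open conditions used below and in Section 5.

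The instance $P$ consists of the units and the vertices of $K$. The *anchor* of a point in a unit is its site, and a vertex of $K$ is its own anchor. The *anchor segment* of an edge joins the anchors of its endpoints. A *short edge* joins two consecutive points of one unit.

**Lemma 4.2.** *For every convex partition $U$ of $P$ there is a set $\Gamma$ of pairwise non-crossing segments such that $|U|$ is at least the number of short edges at sites not pierced by $\Gamma$.*

*Proof.* Let $e$ be a short edge at a site $v$ in column $i$. We start with two observations.

(a) *The points of $P$ strictly to the left of the line through $e$ are exactly those whose anchors have abscissa less than $c_i$.* Points anchored off column $i$ are on the stated side because $\kappa$ is small. After step 2, those anchored on the column lie on a parabola opening to the right, on which the endpoints of $e$ are consecutive. All the others among them are thus strictly to the right of the line.

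(b) *If an edge crosses $e$, then its anchor segment pierces $v$.* By (a), one endpoint is anchored to the left of column $i$ and the other is not. If the other were anchored on that column, the edge would be disjoint from $e$ in straight position, and would remain so. Hence the anchors lie on opposite sides of the column. As $h$ is small, their segment contains $v$. By (F2), both anchors are sites.

By (b), short edges do not cross each other. Consider a polygon of $U$ and the short edges that are diagonals of it. Some vertex of the polygon is incident to none of these diagonals: extend them to a triangulation of the polygon and take the tip of an ear. Triangulate the polygon by the fan from this vertex. Doing so for every polygon gives a triangulation $T'$ whose only short edges are sides of polygons of $U$.

Let $\Gamma$ consist of the anchor segments of the edges of $T'$ that cross short edges. No two members of $\Gamma$ cross, since for small $h$ the corresponding edges would cross as well. By (b), a short edge at a site not pierced by $\Gamma$ is crossed by no edge of $T'$. It therefore belongs to $T'$, and is a side of a polygon of $U$.

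Assign to each such short edge the polygon of $U$ on its left. Suppose that two of them, $e$ in column $i$ and $e'$ in column $i'\ge i$, receive the same polygon. By convexity, an endpoint of $e'$ lies strictly to the left of the line through $e$, contradicting (a). The assignment is thus injective. ∎

### 4.3. Fractional Solutions

A *patch of gain $g$* for a track $\ell$ is a set of interior-disjoint polygons $p\in\mathcal S(P)$ inside $R_\ell$ with $\sum_p(|p|-3)=g$. Assume that every track has such a patch.

Fix a triangulation $T$ of $P$ that refines $K$. Take the sides of the patch of $\ell$ and of the triangles of $T$ outside $R_\ell$. Extend them to a triangulation, and delete the diagonals of the patch polygons. This gives a convex partition $T_\ell$ with $|T|-g$ polygons that agrees with $T$ outside $R_\ell$. The vector $\Delta_\ell=\chi^{T_\ell}-\chi^T$ is supported on polygons inside $R_\ell$.

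For $q\in P$, let $\mathcal L(q)$ be the set of tracks whose zones contain $q$, and put $\mathcal L(S)=\bigcup_{q\in S}\mathcal L(q)$. Each $q$ is a vertex of $K$ or is interior to one triangle of $K$. So, by (F1),

$$\text{the tracks in }\mathcal L(q)\text{ have a common point.} \tag{4}$$

Call a set $\mathcal M$ of pairwise disjoint tracks a *packing*. By (4), the zones of its tracks share no triangle of $K$. Hence $\chi^T+\sum_{\ell\in\mathcal M}\Delta_\ell$ is the incidence vector of a convex partition $U(\mathcal M)$. If $\ell\notin\mathcal L(S)$, then $\Delta_\ell$ vanishes on $\mathcal S_S$. Consequently,

$$U(\mathcal M)\cap\mathcal S_S\text{ depends only on }\mathcal M\cap\mathcal L(S). \tag{5}$$

**Lemma 4.3.** *Let $\mathcal M_0$ be a packing, and let $\mathcal L'\subseteq\mathcal L$ consist of tracks that meet no track of $\mathcal M_0$. If $\mathcal F$ contains $U(\mathcal M_0\cup\mathcal M)$ for every packing $\mathcal M\subseteq\mathcal L'$, then*

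$$z_k(\mathcal F)\le2n-g|\mathcal L'|/D.$$

*Proof.* Put

$$u=\chi^{U(\mathcal M_0)}+\frac1D\sum_{\ell\in\mathcal L'}\Delta_\ell .$$

This is an affine combination of incidence vectors, so it satisfies the equations in (1). Its cost is at most $2n-g|\mathcal L'|/D$.

Let $|S|\le k$. By (4) and colorability, $\mathcal L'\cap\mathcal L(S)$ splits into packings $\mathcal M_1,\dots,\mathcal M_D$, some possibly empty. On the coordinates in $\mathcal S_S$,

$$u=\frac1D\sum_{r=1}^D\chi^{U(\mathcal M_0\cup\mathcal M_r)},$$

and all these partitions belong to $\mathcal F$. Thus $u$ satisfies every $k$-local inequality valid for $\mathcal F$, including $u_p\ge0$. ∎

## 5. Lower Bounds for Branch-Cut-and-Price

In this section, we choose the offsets and the patches, and prove the main results.

### 5.1. Honeycomb Patches

Although all units bend the same way, those along one track can be joined into a honeycomb, in which almost every point has degree three.

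**Theorem 5.1.** *For every $\varepsilon\in(0,1/4)$ there is a constant $C=O(\varepsilon^{-3})$ such that, for all integers $k\ge2$ and $n\ge k^C$, some set $P$ of $n$ points in general position, with a triangular hull, satisfies:*

1. $\mathrm{OPT}(P)\ge(1-\varepsilon)n$;
2. $z_k(P)\le(1/2+\varepsilon)n$;
3. *every $k$-local tree that proves a bound above $(1/2+\varepsilon)n$ has at least $2^{n/k^C}$ leaves.*

*Proof.* Let $L$ be the least even integer with $L\ge11/\varepsilon$, and take $\sigma,\nu,D$ from Lemma 3.4. Put

$$m=64(\sigma^2+L\nu),\qquad t=\Big\lfloor\frac{n}{(L+1)m\nu}\Big\rfloor,\qquad N=t\nu.$$

Choose $C=O(L^3)$, independent of $k$, with $k^C\ge4L(L+1)km\nu$. Then $t\ge2Lk\,n/k^C\ge L+1$, and so

$$(L+1)mN\le n\le(L+2)mN.$$

Use the system of Lemma 3.4 with $t$ blocks, and the offsets

$$Y_i=\{2r+o_i:r\in[m]\},\qquad o_i=\lfloor i/2\rfloor\bmod2.$$

The units have at most $LmN$ points in total, which leaves at least $mN\ge64t(\sigma^2+L\nu)$ points for the frame. Tracks intersect only within blocks, so Lemma 4.1 supplies a frame that makes $|P|=n$.

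*Integer solutions.* By Lemma 3.4, any non-crossing set of segments leaves at least $(L-2)N$ sites unpierced. Lemma 4.2 and $m\ge L$ give

$$\mathrm{OPT}(P)\ge(m-1)(L-2)N\ge\Big(1-\frac1L\Big)\frac{L-2}{L+2}\,n\ge\Big(1-\frac5L\Big)n. \tag{6}$$

This proves part 1.

*Patches.* Fix a track $\ell$. In straight position, and in the affine coordinates $(x,(y-\ell(x))/h)$, its units are the sets $\{c_i\}\times Y_i$. For each even $i$ with $2\le i\le L-2$ and each $r\in[m-1]$, put $y=2r+o_i+1$ and take the hexagon

$$(c_{i-1},y),\ (c_i,y-1),\ (c_{i+1},y-1),\ (c_{i+2},y),\ (c_{i+1},y+1),\ (c_i,y+1).$$

Its vertices are points of the units, because $o_{i+1}=o_i$ and $o_{i-1}=o_{i+2}=1-o_i$. These hexagons are strictly convex, and any two are disjoint or meet along a common side. None contains a point of the units on $\ell$ other than its own vertices.

All other points of $P$ have anchors off $\ell$. So, for small $h$, the hexagons avoid those points and lie in the interior of $R_\ell$. These properties survive steps 2 and 3. We obtain a patch of gain $g=\frac32(L-2)(m-1)$.

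*Bounds at the nodes.* A *state* is a set $J$ of blocks together with a packing $\mathcal M_0$ within them. Its *extensions* are the packings whose part in these blocks is $\mathcal M_0$. The state *fits* a node if the set $\mathcal F$ of that node contains $U(\mathcal M)$ for every extension $\mathcal M$.

Suppose that a state with $|J|\le t/L$ fits a node. Apply Lemma 4.3 to the set $\mathcal L'$ of tracks in the other blocks. We have $|\mathcal L'|/D\ge(1-1/L)^2N$, so the estimate in (6) yields

$$z_k(\mathcal F)\le2n-\frac32\Big(1-\frac5L\Big)\Big(1-\frac1L\Big)^2n\le\Big(\frac12+\frac{11}{L}\Big)n\le\Big(\frac12+\varepsilon\Big)n. \tag{7}$$

The empty state fits the root, which proves part 2.

*Branching.* Consider a tree as in part 3. We claim that, for every integer $\rho\ge0$, if a state with $|J|+\rho k\le t/L$ fits a node, then the subtree of this node has at least $2^\rho$ leaves. We use induction on the height of the node. The case $\rho=0$ is trivial, so let $\rho\ge1$. By (7), the node is not a leaf. Let $S$ be its chosen set of points.

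If the partitions $U(\mathcal M)$ of all extensions go to one child, then the state fits that child, and induction applies.

Otherwise, two extensions $\mathcal M'$ and $\mathcal M''$ lead to different children. By (4), $\mathcal L(S)$ meets at most $k$ blocks. Add these to $J$, obtaining $J'$. By (5), the restrictions of $\mathcal M'$ and $\mathcal M''$ to $J'$ define states that fit the two respective children. Since $|J'|+(\rho-1)k\le t/L$, each of their subtrees has at least $2^{\rho-1}$ leaves. This proves the claim.

At the root we may take $\rho=\lfloor t/(Lk)\rfloor\ge\lfloor2n/k^C\rfloor\ge n/k^C$. ∎

Letting $\varepsilon$ tend to zero slowly enough gives the following.

**Corollary 5.2.** *If $k=n^{o(1)}$, there are sets $P$ of $n$ points in general position with $\mathrm{OPT}(P)\ge(2-o(1))\,z_k(P)$, on which every $k$-local tree proving a bound above $\mathrm{OPT}(P)-1$ has at least $2^{n^{1-o(1)}}$ leaves.*

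By (2), the constant $1/2$ in Theorem 5.1 is best possible. For fixed $k$ and $\varepsilon$, the linear exponent in part 3 is also optimal. Indeed, branching on edges on which the remaining partitions disagree produces one leaf per partition, where the bound is exact. There are only $2^{O(n)}$ crossing-free graphs on $n$ points [15].

### 5.2. Cuts on $n^{1/4}$ Points

The constant $C$ above is large. With three columns we obtain a smaller gap for a much wider range of $k$.

**Theorem 5.3.** *For every $\varepsilon>0$ there is a constant $B$ such that, for all integers $k\ge1$ and $n\ge Bk^4$, some set $P$ of $n$ points in general position has $\mathrm{OPT}(P)\ge(1-\varepsilon)n$ and $z_k(P)\le(2/3+\varepsilon)n$.*

*Proof.* Take $s$ large in terms of $\varepsilon$. Extend the segments of Lemma 3.1 to the line $x=-\omega$, for a small irrational $\omega>0$, and use the columns $-\omega,0,1$. By $(\star)$, the system remains $(k,D_0)$-colorable. It has $M$ sites in the middle column, and between $M$ and $M'$ in the last.

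The line through $(0,a)$ and $(1,y_b)$ meets the first column at height $a-\omega(y_b-a)$. Since $\omega$ is irrational, this height determines $a$ and $b$. So only tracks can pierce sites. By (3), non-crossing segments pierce at most $2M'/s$ sites, all in the middle column.

Put $m=\lfloor n/((3+1/s)M')\rfloor$ and

$$Y_1=\{0\},\qquad Y_2=\{4r\omega:r\in[m]\},\qquad Y_3=\{(4r\pm1)(1+\omega):r\in[m]\}.$$

At least $n/(3s+1)-Md$ points remain for the frame, while there are $O((Md)^2)=O_s(k^4)$ sites and intersection points. For large $B$, Lemma 4.1 therefore applies, and $m\ge s$. In particular, $mM=(1-O(1/s))\,n/3$. Lemma 4.2 gives

$$\mathrm{OPT}(P)\ge(m-1)(M-2M'/s)+(2m-1)M=(1-O(1/s))\,n.$$

For the patch of a track, use the coordinates of the previous proof. For $r\in[m-1]$, take the pentagon

$$(-\omega,0),\ \ (0,4r\omega),\ \ (1,(4r+1)(1+\omega)),\ \ (1,(4r+3)(1+\omega)),\ \ (0,(4r+4)\omega).$$

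Its lower sides have slopes $4r$ and $4r+1+\omega$, and its upper sides have slopes $4r+4$ and $4r+3-\omega$. It is thus strictly convex. The pentagons occupy different angular sectors at their common left vertex. As before, they are empty and lie in the zone, and these properties survive steps 2 and 3.

After those steps, add the convex hull of the last unit of the track, which is an empty $2m$-gon. By observation (a) in Lemma 4.2, it is separated from each pentagon by the line through that pentagon's short side. The gain is $2(m-1)+(2m-3)=4m-5$. Lemma 4.3, with $\mathcal M_0=\emptyset$ and $\mathcal L'=\mathcal L$, gives

$$z_k(P)\le2n-(4m-5)Md/D_0=(2/3+O(1/s))\,n.\qquad∎$$

## 6. Conclusions

We have shown that, in the worst case, cuts on $n^{o(1)}$ points leave the polygon model asymptotically at the Euler bound, although the optimum is at least $2-o(1)$ times larger. For fixed $k$, combining $k$-local cuts with $k$-local branching still requires $2^{\Omega(n)}$ leaves.

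For triangular hulls, (2) and [5] keep the gap below $8/3$. An asymptotic gap above 2 would require such sets with $\mathrm{OPT}(P)\ge(1+\Omega(1))n$, and we know of none.

The obstruction in our instances comes from large families of pairwise crossing segments. This suggests studying clique inequalities of unbounded support, and we leave open whether the gap survives them. Another open question is whether similar bounds on tree size hold for the uniformly random instances used in [1].
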